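# Extremal Mixed-Moments of Gaussian Elliptic Matrices and Non-Hermitian Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a Gaussian Elliptic Matrix with correlation parameter $0\le\rho\le1$. We ask which product $w$ of $n$ factors $\mathbf X$ and $m$ factors $\mathbf X^\dagger$, with $n+m$ even, has the smallest mixed-moment $\varphi(w)=\lim_{N\to\infty}N^{-1}\mathbb E[\mathrm{Tr}\,w]$. We prove that it is the sorted product $\mathbf X^n(\mathbf X^\dagger)^m$, uniquely up to cyclic shifts when $0<\rho<1$. The reason is an isoperimetric inequality: among subsets of given size of points on a circle, arcs stochastically minimize the number of pairs of a uniform non-crossing pairing that leave the subset. We derive it from a rearrangement theorem for non-crossing partitions. For fixed $0<\rho<1$, we then show that a long product grows at the same exponential rate as the sorted one if and only if its number of runs is sublinear. When $n=m$, we also find the largest mixed-moment for a given number of factors $\mathbf X$ in even positions. Finally, still as $N\to\infty$, the sorted product is minimal for non-Hermitian Wishart matrices with correlation $0\le\rho\le1$, and the chronological product is maximal for matrix Brownian motion.

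## I. Introduction

### A. General setting

The trace of a product of matrices depends on the order of the factors, and it is natural to look for the extremal order. For two positive matrices $\mathbf A,\mathbf B$, the obvious candidate is $\mathbf A^n\mathbf B^m$. Inequalities of this kind hold in special cases [2], but they fail in general, both for the trace [3] and for the operator norm (see [4]).

For large Gaussian matrices the question becomes combinatorial. The mixed-moment
$$\varphi(\mathbf A_1\cdots\mathbf A_L)=\lim_{N\to\infty}\frac1N\,\mathbb E\left[\mathrm{Tr}(\mathbf A_1\cdots\mathbf A_L)\right]$$
is a weighted sum over the set $\mathrm{NC}(L)$ of non-crossing partitions of $[L]=\{1,\dots,L\}$, or over its subset $\mathrm{NC}_2(L)$ of pairings [5]. Reordering the factors changes which partitions are non-crossing, so two orders cannot be compared directly term by term. In this article we construct a bijection that makes such a comparison possible.

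### B. Gaussian Elliptic Matrices

Let $\mathbf W_1,\mathbf W_2$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$, and set
$$\mathbf X=\sqrt{\tfrac{1+\rho}2}\,\mathbf W_1+i\sqrt{\tfrac{1-\rho}2}\,\mathbf W_2 .$$
A *word* is a product $w=\mathbf X^{\epsilon_1}\cdots\mathbf X^{\epsilon_L}$ with $\epsilon_i\in\{1,\dagger\}$. Words of odd length have zero mixed-moment, so we take $L=2M$. We write $A$ for the set of positions of $\mathbf X$, and put $n=|A|$ and $m=2M-n$.

We draw $[L]$ on a circle, with the points of $A$ in white and the others in black. An *arc* is a set of cyclically consecutive points, possibly empty or full. A block of a partition $\pi$ is *mixed* if it meets both $A$ and its complement, and $\sigma_A(\pi)$ is the number of mixed blocks. With $0^0=1$, one has [1, 6]
$$\varphi(w)=\sum_{\pi\in\mathrm{NC}_2(2M)}\rho^{\,M-\sigma_A(\pi)}.\tag{1}$$
Since $\sigma_A(\pi)\equiv n \pmod 2$, replacing $\rho$ by $-\rho$ only multiplies (1) by $(-1)^{M-n}$. We assume $0\le\rho\le1$ throughout.

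Dessertaine [1] evaluated (1) for the *sorted* word $\mathbf X^n(\mathbf X^\dagger)^m$ through Temperley–Lieb diagrams:
$$\mathcal O_n^m(\rho)=\sum_jB(n,j)B(m,j)\,\rho^{M-j},\qquad B(n,j)=\binom n{\frac{n-j}2}-\binom n{\frac{n-j}2-1}.\tag{2}$$
Here $B(n,j)$ is set to $0$ unless $0\le j\le n$ and $j\equiv n\pmod 2$. He also classified words by the number $r$ of even elements of $A$, and computed (1) for $r\le2$.

For Ginibre matrices ($\rho=0$, $n=m$), bounds are due to Kemp, Mahlburg, Rattan and Smyth [7]. For a word with $k$ runs of each letter, they prove a Fuss–Catalan upper bound and the lower bound $(1+i)^{k-1}$, where $i$ is the length of the shortest run. In particular the sorted word is minimal at $\rho=0$. These results concern only the constant term of (1). We know of no earlier comparison of the whole polynomials.

### C. Outline of the paper and main results

For a partition $\pi$ and a set $J$, let $h_J(\pi)$ be the number of blocks that meet $J$. For a permutation $g$, let $g\pi$ be the partition with blocks $g(V)$, $V\in\pi$; it usually has crossings. Section II proves our main tool.

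**Result 1.** *For every permutation $g$ of $[L]$ there is a bijection $\Phi$ of $\mathrm{NC}(L)$, preserving the number of blocks and sending pairings to pairings, such that*
$$h_J(\Phi(\pi))\le h_J(g\pi)\qquad\text{for all }\pi\in\mathrm{NC}(L)\text{ and all arcs }J.\tag{3}$$

In Section III we show that (2) is the smallest mixed-moment. Let $K_j(A)$ be the number of $\pi\in\mathrm{NC}_2(2M)$ with $\sigma_A(\pi)\le j$. Call $j$ *proper* if $0\le j<\min(n,m)$ and $j\equiv n\pmod2$.

**Result 2.** *For every $A\subseteq[2M]$ of size $n$ and every $j$,*
$$\Delta_j:=\sum_{i\le j}B(n,i)B(m,i)-K_j(A)\ \ge 0 .\tag{4}$$
*If $A$ is not an arc, then $\Delta_j\ge1$ for every proper $j$. Moreover*
$$\varphi(w)-\mathcal O_n^m(\rho)=(1-\rho^2)\sum_{j\text{ proper}}\Delta_j\,\rho^{M-j-2}.\tag{5}$$
*Hence $\varphi(w)\ge\mathcal O_n^m(\rho)$. For $0<\rho<1$, equality holds exactly for the cyclic shifts of the sorted word.*

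Section IV measures how far a word is from this minimum.

**Result 3.** *Let $w=\mathbf X^{n_1}(\mathbf X^\dagger)^{m_1}\cdots\mathbf X^{n_k}(\mathbf X^\dagger)^{m_k}$ have length $2M$, with all exponents positive. Then*
$$\frac1{M+1}\left(\frac4{3+\rho^2}\right)^k\mathcal O_n^m(\rho)\ \le\ \varphi(w)\ \le\ \left(1+\frac Mk\right)^{2k}\mathcal O_n^m(\rho).\tag{6}$$
*For fixed $0<\rho<1$ and any sequence of such words with $M\to\infty$,*
$$\varphi(w)=e^{o(M)}\min_{z>0}\left(z+\frac\rho z\right)^n\left(\rho z+\frac1z\right)^m\quad\Longleftrightarrow\quad k=o(M).\tag{7}$$

In Section V we apply Result 1 to other mixed-moments. We obtain an upper bound for every value of $r$, which is sharp when $n=m$. We then treat non-Hermitian Wishart matrices and correlated GOE matrices.

## II. A rearrangement theorem for non-crossing partitions

The proof uses a vector space on which permutations act, and in which the non-crossing partitions index a basis. For pairings, such a space goes back to Rumer, Teller and Weyl [8]. For partitions, crossing resolutions and bases were developed by Kenyon and Wilson [9], Rhoades [10], Kim and Rhoades [11], and Patrias, Pechenik and Striker [12].

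The basis and the relation (8) below are a variant of those constructions, and we prove them only for completeness. Our contribution is to extract the bijection (3) from them.

### A. A polynomial for each partition

Fix the number $p$ of blocks. Take variable vectors $x_1,\dots,x_L,y_1,\dots,y_L\in\mathbb R^p$, and write $x_V=\sum_{i\in V}x_i$ and $y_V=\sum_{i\in V}y_i$. To any partition $\pi=\{V_1,\dots,V_p\}$, crossing or not, we attach
$$F_\pi=\det(x_{V_1},\dots,x_{V_p})\,\det(y_{V_1},\dots,y_{V_p}).$$
This does not depend on the order of the blocks. Renaming the variables by $g$ is an invertible linear map that sends $F_\pi$ to $F_{g\pi}$.

*The polynomials $F_\pi$ with $\pi$ non-crossing are linearly independent.* Let $\nu$ be a non-crossing partition with $p$ blocks. Give the $x_i$ at the block minima of $\nu$ the values of the standard basis of $\mathbb R^p$. Do the same for the $y_i$ at the block maxima, and set all other variables to zero.

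At this point, $F_\pi\ne0$ exactly when each block of $\pi$ contains one minimum and one maximum of $\nu$. This holds for $\pi=\nu$. Whenever it holds, the quantity $s(\pi)=\sum_{V\in\pi}(\max V-\min V)$ satisfies $s(\pi)\ge s(\nu)$. Equality forces $\pi$ and $\nu$ to have the same set of minima and the same set of maxima.

These two sets determine a non-crossing partition. Indeed, reading from left to right, a point that is not a minimum must join the most recently opened block that is still open. The matrix of evaluations, ordered by $s$, is therefore triangular with non-zero diagonal. This proves the claim.

### B. Resolving a crossing

Suppose that two blocks $V,W$ of $\pi$ cross. Give $U=V\cup W$ its cyclic order, and cut it into maximal runs $R_1,\dots,R_{2q}$ lying alternately in $V$ and $W$. The crossing means that $q\ge2$.

For $1\le a<c\le2q$, let $\pi_{ac}$ be obtained from $\pi$ by replacing $V,W$ with $R_{a+1}\cup\dots\cup R_c$ and its complement in $U$. It still has $p$ blocks. We call $\pi\to\pi_{ac}$ a *move*, and we claim that
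$$F_\pi=-\sum_{a<c}(-1)^{a+c}F_{\pi_{ac}}.\tag{8}$$

For $S\subseteq U$, put $\alpha(S)=\det(x_S,x_U,\dots)$ and $\beta(S)=\det(y_S,y_U,\dots)$, where the dots stand for the other blocks of $\pi$. Both are additive in $S$. The partition that splits $U$ into $S$ and $U\setminus S$ has polynomial $\alpha(S)\beta(S)$.

Let $\alpha_a=\alpha(R_1\cup\dots\cup R_a)$, and define $\beta_a$ likewise. Then
$$F_{\pi_{ac}}=(\alpha_c-\alpha_a)(\beta_c-\beta_a),\qquad \alpha(W)=\sum_a(-1)^a\alpha_a,\qquad\beta(W)=\sum_a(-1)^a\beta_a .$$
Since $\sum_a(-1)^a=0$, expanding the products gives
$$\frac12\sum_{a,c}(-1)^{a+c}(\alpha_c-\alpha_a)(\beta_c-\beta_a)=-\alpha(W)\beta(W)=-F_\pi,$$
which is (8).

Moves have three properties.

(i) *A move does not increase $h_J$ for any arc $J$.* This is clear if $J$ meets both of $V,W$ or neither. Otherwise $J\cap U$ lies inside a single run, so it meets only one of the two new blocks.

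(ii) *A move strictly decreases the sum of $h_J$ over all arcs.* Only two of the $2q\ge4$ junctions between consecutive runs separate the new blocks. At any other junction, take the arc from the last point of one run to the first point of the next. For this arc, $h_J$ drops by one.

(iii) *A move keeps every singleton block*, because a singleton crosses nothing.

By (ii), repeated use of (8) terminates. Every $F_\pi$ is thus a linear combination of polynomials $F_\nu$, where each $\nu$ is non-crossing and is reached from $\pi$ by a possibly empty sequence of moves.

### C. From a determinant to a bijection

Let $\pi,\nu$ range over the non-crossing partitions with $p$ blocks, and write
$$F_{g\pi}=\sum_\nu G_{\pi\nu}F_\nu .$$
The $F_{g\pi}$ are linearly independent, since they are obtained from the $F_\pi$ by renaming variables. Hence $\det G\neq0$, and at least one term in the expansion of this determinant is non-zero. That term is a bijection $\Phi$ with $G_{\pi,\Phi(\pi)}\neq0$ for every $\pi$. Consequently
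$$\Phi(\pi)\text{ is reached from }g\pi\text{ by a sequence of moves},\tag{9}$$
and (3) follows from (i). We do this for each $p$.

By (iii), $\Phi$ maps the set of partitions that have a singleton into itself. As a bijection of a finite set, it also preserves the complementary set. Pairings are the partitions with $L/2$ blocks and no singleton, so $\Phi$ permutes them. This proves Result 1.

## III. The smallest mixed-moment

### A. An isoperimetric inequality

Let $I=\{1,\dots,n\}$ and choose $g$ with $g(A)=I$. Both $I$ and its complement are arcs, and $\sigma_I(\pi)=h_I(\pi)+h_{I^c}(\pi)-|\pi|$, where $|\pi|$ is the number of blocks. Result 1 gives, for any $L$,
$$\sigma_I(\Phi(\pi))\le\sigma_I(g\pi)=\sigma_A(\pi),\qquad\pi\in\mathrm{NC}(L).\tag{10}$$
Restricting to pairings, we get $K_j(A)\le K_j(I)$. By (2), $K_j(I)=\sum_{i\le j}B(n,i)B(m,i)$, which proves (4).

The coefficient of $\rho^{M-j}$ in (1) is $K_j(A)-K_{j-2}(A)$ for $j\equiv n\pmod 2$. Also $\Delta_j=0$ for $j<0$ and for $j\ge\min(n,m)$. Summation by parts then gives (5).

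### B. Cases of equality

Take $L=2M$ and $p=M$. We work modulo the span of all $F_\pi$ such that $\pi$ has a singleton. This span is invariant under permutations, and by (iii) it is generated by its non-crossing members.

Let $f_\pi$ be the class of $F_\pi$ for a pairing $\pi$. The $f_\pi$ with $\pi\in\mathrm{NC}_2(2M)$ remain independent, and (8) reduces to
$$f_\pi=-f_{\pi'}-f_{\pi''},\tag{11}$$
where $\pi',\pi''$ are the two other ways of pairing the four ends of two crossing pairs.

Let $E_j(A)$ be the span of the $f_\pi$ over all pairings, crossing or not, with $\sigma_A(\pi)\le j$. By (i), $E_j(I)$ has dimension $K_j(I)$. Renaming variables shows that $E_j(A)$ has the same dimension. Therefore $\Delta_j>0$ if and only if there is a *witness*: a pairing with $\sigma_A\le j$ whose non-crossing expansion contains a pairing with $\sigma_A>j$.

Suppose that $A$ is not an arc, so that each color forms $k\ge2$ runs around the circle. We prove $\Delta_j>0$ for proper $j$ by induction on $j$, for all lengths at once.

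*Case $j=0$.* Here $n$ and $m$ are even. A non-crossing pairing without mixed pairs is determined by its restrictions to the two colors, and both restrictions are non-crossing. For an arc, every choice of the two restrictions occurs. It suffices to find a choice that does not occur for $A$.

Take four consecutive runs $R_1,\dots,R_4$. Join the last point of $R_1$ to the first of $R_3$, and the last point of $R_2$ to the first of $R_4$. Each of these pairs joins neighbors within its color, so it extends to a non-crossing pairing of that color. But the two pairs cross each other. Hence $\Delta_0>0$.

*Case $j\ge1$.* Now $n,m\ge j+2\ge3$. We can delete two neighboring points of different colors so that the white points still do not form an arc:

- If $k\ge3$, any such deletion works, because it lowers $k$ by at most one.
- If $k=2$, each color has a run of length at least $2$. These two runs are adjacent, and we delete the points where they touch.

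The value $j-1$ is proper for the shorter word, which therefore has a witness. Put the two deleted points back as a pair. This pair crosses nothing, so (11) never affects it, and it is simply added to every term of the expansion. All numbers of mixed pairs increase by one, and we obtain a witness for $A$ and $j$.

When $A$ is not an arc we have $\min(n,m)\ge2$, so a proper $j$ exists. This completes the proof of Result 2.

### C. An example

Table I lists five words with $n=m=4$. The coefficient of $\rho^2$ can equal that of the sorted word. The cumulative counts $K_0$ and $K_2$ are strictly smaller.

| $w$ | $r$ | $\varphi(w)$ | $(K_0,K_2)$ |
|---|---|---|---|
| $\mathbf X^4(\mathbf X^\dagger)^4$ | 2 | $1+9\rho^2+4\rho^4$ | $(4,13)$ |
| $(\mathbf X^2(\mathbf X^\dagger)^2)^2$ | 2 | $3+8\rho^2+3\rho^4$ | $(3,11)$ |
| $\mathbf X\mathbf X^\dagger\mathbf X^2\mathbf X^\dagger\mathbf X(\mathbf X^\dagger)^2$ | 2 | $4+9\rho^2+\rho^4$ | $(1,10)$ |
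| $\mathbf X^2\mathbf X^\dagger\mathbf X\mathbf X^\dagger\mathbf X(\mathbf X^\dagger)^2$ | 3 | $5+9\rho^2$ | $(0,9)$ |
| $(\mathbf X\mathbf X^\dagger)^4$ | 0 | $14$ | $(0,0)$ |

*Table I. Mixed-moments and cumulative counts for $n=m=4$.*

## IV. Asymptotics for words with $k$ runs

Throughout this section, $w$ is as in Result 3. We prove (6) for $\rho>0$. The case $\rho=0$ follows by continuity.

### A. Upper bound

Call a pair *inner* if both of its ends lie in the same run. Call a point *free* if it belongs to no inner pair. An inner pair encloses no free point of its run. We group the non-crossing pairings into classes according to their set of inner pairs.

Within a run, the free points paired to the left come before those paired to the right, since otherwise two pairs would cross. A non-crossing pairing is determined by the left ends of its pairs. Each class therefore contains at most
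$$\prod_{i=1}^k(n_i+1)(m_i+1)\le(1+M/k)^{2k}$$
pairings, by the inequality of arithmetic and geometric means.

Fix a non-empty class, with $a$ white and $c$ black free points. By symmetry we may assume $a\le c$. Each member has at most $a$ mixed pairs, so its weight in (1) is at most $\rho^{M-a}$. We now build a pairing of the sorted word with exactly this weight.

Place all white runs first and all black runs after them, each run carrying its inner pairs. Put all free white points in one group, and the free points of each black run in a group of their own. No group holds more than half of the free points. For the white group this is because $a\le c$. For a black group it is because, in any member of the class, its points have distinct free partners outside the group.

Pair the last point of a largest group with the next free point around the circle, remove both, and repeat. The bound of one half is preserved: if a second group held exactly half of the points, it would be the only other group, and it would lose a point too. The procedure ends with a non-crossing pairing in which no new pair stays inside a group. This pairing has exactly $a$ mixed pairs.

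No new pair lies inside one of the original runs, so different classes give different pairings. Summing over classes proves the upper bound in (6).

### B. Lower bound

Set
$$P=z+\rho/z,\qquad Q=\rho z+1/z,\qquad T_{n,m}=[z^0]\,P^nQ^m,$$
where $[z^0]$ denotes the constant term. Then $T_{n,m}$ is a sum over the sign sequences $\eta\in\{+,-\}^{2M}$ of sum zero. The weight $u(\eta)$ of a sequence has one factor $\rho$ for each white $-$ and for each black $+$.

Read such an $\eta$ around the circle, starting from the first gap at which its partial sum is minimal. We obtain a Dyck word. Matching each $+$ with a later $-$ as parentheses defines $\pi(\eta)\in\mathrm{NC}_2(2M)$.

The signs at the ends of a chord are determined by the side of the chord on which the starting gap lies. Since $M$ chords cut the disc into $M+1$ regions, each pairing comes from at most $M+1$ sequences.

In $u(\eta)$, an unmixed pair of $\pi(\eta)$ contributes $\rho$, as it does in (1). A mixed pair contributes $1$ or $\rho^2$, whereas it contributes $1$ in (1).

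The cyclic word contains $k$ disjoint occurrences of $\mathbf X^\dagger\mathbf X$. Let $e(\eta)$ be the number of them that carry the signs $(+,-)$. The gap inside such an occurrence is a strict local maximum of the partial sum, so it is not the starting gap. The occurrence is thus a mixed pair of $\pi(\eta)$, and it contributes $\rho^2$ to $u(\eta)$. Hence
$$\rho^{M-\sigma_A(\pi(\eta))}\ge u(\eta)\,\rho^{-2e(\eta)}.$$
On the right-hand side, one term $\rho^2$ is replaced by $1$ in each of $k$ factors $PQ$. Summing over $\eta$ gives
$$(M+1)\,\varphi(w)\ \ge\ [z^0]\,P^{n-k}Q^{m-k}(PQ+1-\rho^2)^k=\sum_{i=0}^k\binom ki(1-\rho^2)^i\,T_{n-i,m-i}.$$
Appendix A shows that $T_{n-i,m-i}\ge(3+\rho^2)^{-i}\,T_{n,m}$. Therefore
$$\varphi(w)\ge\frac1{M+1}\left(\frac4{3+\rho^2}\right)^kT_{n,m}.\tag{12}$$
It also shows that $T_{n,m}\ge\mathcal O_n^m(\rho)$, which completes the proof of (6).

### C. Growth rate

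Let $\Theta_{n,m}=\min_{z>0}P^nQ^m$. Applying (12) to the sorted word, and using Appendix A, we find
$$\frac{\Theta_{n,m}}{(M+1)(2M+1)}\le\mathcal O_n^m(\rho)\le\Theta_{n,m}.$$
A finer saddle-point analysis of the sorted word is carried out in [1].

The left-hand side of (7) therefore says that $\log\big(\varphi(w)/\mathcal O_n^m(\rho)\big)=o(M)$. If $k=o(M)$, this follows from (6), because $2k\log(1+M/k)=o(M)$. Conversely, $4/(3+\rho^2)>1$ for $\rho<1$, so the lower bound in (6) forces $k=o(M)$. This proves Result 3.

For $n=m$ we have $\Theta_{M,M}=(1+\rho)^{2M}$. A long balanced word thus grows at the rate $1+\rho$ per letter exactly when it has $o(M)$ runs.

## V. Some other extremal mixed-moments

### A. Words with $r$ factors $\mathbf X$ in even positions

Let $D$ be the symmetric difference of $A$ and the set of odd positions. Its size is $d=M-n+2r$.

Every pair of a non-crossing pairing joins an odd and an even position. It is therefore mixed for $D$ exactly when it is not mixed for $A$, and (1) becomes $\varphi(w)=\sum_\pi\rho^{\sigma_D(\pi)}$. The weight now decreases with the number of mixed pairs. Applying Result 2 to $D$ gives
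$$\varphi(w)\le\sum_jB(d,j)\,B(2M-d,j)\,\rho^{j}.\tag{13}$$
For $0<\rho<1$, equality holds if and only if $D$ is an arc.

When $n=m=M$, the choice $D=\{1,\dots,2r\}$ corresponds to the word $(\mathbf X^\dagger\mathbf X)^r(\mathbf X\mathbf X^\dagger)^{M-r}$. This word is balanced and has $r$ factors $\mathbf X$ in even positions. Hence, for every $0\le r\le M$, all balanced words with parameter $r$ satisfy
$$\varphi\big(\mathbf X^M(\mathbf X^\dagger)^M\big)\ \le\ \varphi(w)\ \le\ \varphi\big((\mathbf X^\dagger\mathbf X)^r(\mathbf X\mathbf X^\dagger)^{M-r}\big).\tag{14}$$
The upper bound is the reversed polynomial $\rho^M\mathcal O_{2r}^{2M-2r}(1/\rho)$, so formula (2) evaluates both ends. The third and fourth words of Table I attain the upper bound.

### B. Non-Hermitian Wishart matrices

Let $\mathbf H_1$ and $\mathbf H'$ be independent $N\times N'$ matrices with independent standard complex Gaussian entries. Set
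$$\mathbf H_2=\rho\,\mathbf H_1+\sqrt{1-\rho^2}\,\mathbf H',\qquad\mathbf Y=N^{-1}\mathbf H_1\mathbf H_2^\dagger,$$
and let $N'/N\to\lambda\in(0,\infty)$. The spectrum of this sample cross-covariance matrix is studied in [13].

Let $w$ be a word of any length $L=n+m$ in $\mathbf Y$ and $\mathbf Y^\dagger$, with $\mathbf Y$ at the $n$ positions $A$. Appendix B recalls why
$$\varphi(w)=\sum_{\pi\in\mathrm{NC}(L)}\lambda^{|\pi|}\rho^{\,L-\chi_A(\pi)}.\tag{15}$$
Here $\chi_A(\pi)$ is the total number of color changes met when going once around each block.

Each mixed block has at least two color changes, and exactly two if $A$ is an arc. By (10),
$$\chi_A(\pi)\ge2\sigma_A(\pi)\ge2\sigma_I(\Phi(\pi))=\chi_I(\Phi(\pi)).$$
Since $\Phi$ preserves the number of blocks, a term-by-term comparison gives
$$\varphi(w)\ge\varphi\big(\mathbf Y^n(\mathbf Y^\dagger)^m\big)\qquad(\lambda>0,\ 0\le\rho\le1).\tag{16}$$
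If $A$ is not an arc, the one-block partition has $\chi_A\ge4$ and $\chi_I=2$. For $0<\rho<1$, equality in (16) therefore holds only for cyclic shifts of the sorted word.

### C. Correlated GOE matrices

Let $\mathbf S_1,\dots,\mathbf S_{2M}$ be fixed real linear combinations of independent GOE matrices, with covariances $\gamma_{ij}=\varphi(\mathbf S_i\mathbf S_j)\ge0$. Assume that
$$\gamma_{ac}\gamma_{bd}\le\min(\gamma_{ab}\gamma_{cd},\ \gamma_{ad}\gamma_{bc})\qquad\text{for all }a<b<c<d.\tag{17}$$
This is the multiplicative form of Kalmanson's condition for the traveling salesman problem [14]. We claim that, for every permutation $g$,
$$\varphi(\mathbf S_{g(1)}\cdots\mathbf S_{g(2M)})\le\varphi(\mathbf S_1\cdots\mathbf S_{2M}).\tag{18}$$

For a pairing $\pi$, put $\gamma(\pi)=\prod_{\{i,j\}\in\pi}\gamma_{ij}$. The matrices converge to a semicircular family. By the free Wick formula [5], the two sides of (18) are $\sum_\pi\gamma(g\pi)$ and $\sum_\pi\gamma(\Phi(\pi))$, with $\pi\in\mathrm{NC}_2(2M)$.

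By (9), a sequence of moves leads from $g\pi$ to the pairing $\Phi(\pi)$. By (iii), none of these moves creates a singleton. Each one therefore replaces two crossing pairs by two non-crossing pairs on the same points. By (17) this cannot decrease $\gamma$, which proves (18).

For example, let $\mathbf S_i=\mathbf W(t_i)$, where $\mathbf W$ is a symmetric matrix Brownian motion and $0\le t_1\le\dots\le t_{2M}$. Then $\gamma_{ij}=\min(t_i,t_j)$, and (17) reads $t_at_b\le\min(t_at_c,t_at_b)$, which holds. Among all orders of these factors, the chronological one has the largest limiting mixed-moment.

## VI. Conclusion and extension

For $0\le\rho\le1$, the polynomial $\mathcal O_n^m(\rho)$ of [1] is the minimum of all mixed-moments with the same numbers of letters. For fixed $0<\rho<1$, it also gives the exponential growth rate of exactly those words that have sublinearly many runs. The minimality rests on one bijection of non-crossing partitions, which applies equally to non-Hermitian Wishart matrices and to correlated GOE matrices satisfying (17).

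Result 1 cannot be strengthened to preserve all block sizes. Take $L=6$ and $(g(1),\dots,g(6))=(3,1,2,4,5,6)$. The non-crossing partitions $123|456$ and $234|156$ are sent by $g$ to $123|456$ and $124|356$. In both images, each of the arcs $\{1,2\}$ and $\{5,6\}$ meets a single block. Only one non-crossing partition into two triples has this property, namely $123|456$.

We leave three questions open. First, $\Phi$ comes from a non-vanishing determinant, and we have no direct combinatorial rule for it. Second, we do not know the sharp form of (13) for general $n\ne m$. Third, at finite $N$ crossing pairings contribute, and our argument does not show whether the sorted word remains minimal.

## Appendix A: Estimates on the constant terms $T_{n,m}$

Here $0<\rho\le1$ and $n+m=2M$.

*Comparison with the sorted word.* The binomial theorem gives
$$T_{n,m}=\sum_{j\in\mathbb Z,\ j\equiv n\ (\mathrm{mod}\ 2)}\binom n{\frac{n-j}2}\binom m{\frac{m-j}2}\rho^{M-j}.$$
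This is at least $\mathcal O_n^m(\rho)$, term by term.

*Removing two letters.* For $n,m\ge1$, let $t_j=[z^j]\,P^{n-1}Q^{m-1}$. Since $PQ=1+\rho^2+\rho z^2+\rho z^{-2}$,
$$T_{n,m}=(1+\rho^2)\,t_0+\rho\,t_2+\rho\,t_{-2}.$$
A sign sequence of length $2M-2$ and sum $2$ has $M$ plus signs. Changing any one of them gives a sequence of sum zero, whose weight is at least $\rho$ times the original weight. Each sequence of sum zero is obtained $M-1$ times.

Hence $M\rho\,t_2\le(M-1)\,t_0$, and the same argument applies to $t_{-2}$. We conclude that $T_{n,m}\le(3+\rho^2)\,T_{n-1,m-1}$. Iterating gives the bound used for (12).

*Comparison with $\Theta_{n,m}$.* The function $P^nQ^m$ tends to infinity at $0$ and at $\infty$, so it attains its minimum at some $z_*>0$. Then $P(z_*z)^nQ(z_*z)^m/\Theta_{n,m}$ is the generating function of a sum of $2M$ independent signs. This sum has mean zero, because $z_*$ is a critical point. The number of plus signs thus has mean $M$.

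By Darroch's theorem [15], if a sum of independent Bernoulli variables has an integer mean, then that integer is a most likely value. The value $M$ has probability $T_{n,m}/\Theta_{n,m}$, and there are $2M+1$ possible values. Therefore
$$\frac{\Theta_{n,m}}{2M+1}\le T_{n,m}\le\Theta_{n,m}.$$

## Appendix B: Mixed-moments of non-Hermitian Wishart matrices

This is the usual genus expansion. Write the $i$-th factor of $w$ as $N^{-1}\mathbf U_i\mathbf V_i^\dagger$, where $(\mathbf U_i,\mathbf V_i)$ equals $(\mathbf H_1,\mathbf H_2)$ if $i\in A$, and $(\mathbf H_2,\mathbf H_1)$ otherwise.

Wick's formula is a sum over permutations $\tau$ of $[L]$, in which $\mathbf V_i^\dagger$ is contracted with $\mathbf U_{\tau(i)}$. The contraction has weight $1$ if $i$ and $\tau(i)$ have different colors, and weight $\rho$ otherwise. Let $\chi_A(\tau)$ count the indices of the first kind, let $\zeta$ be the cycle $(1\,2\cdots L)$, and let $\#$ count cycles. Summing over matrix indices gives
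$$\frac1N\,\mathbb E[\mathrm{Tr}\,w]=\sum_\tau\left(\frac{N'}N\right)^{\#\tau}N^{\#\tau+\#(\zeta^{-1}\tau)-L-1}\,\rho^{\,L-\chi_A(\tau)}.$$
One has $\#\tau+\#(\zeta^{-1}\tau)\le L+1$. Equality holds exactly when the cycles of $\tau$ are the blocks of a non-crossing partition, each traversed in increasing order [5, Lecture 23]. Letting $N\to\infty$ gives (15).
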